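# Iteration Lower Bounds for Sum of Squares Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basis pursuit scheme of Ahmadi and Hall approximates a semidefinite program (SDP) by a sequence of linear programs (LPs) or second order cone programs (SOCPs), taking each basis from a Cholesky factor of the previous solution. We bound what $k$ such changes of basis can achieve.

For the dual max-cut SDP of almost every graph on $n$ vertices, the $k$-th bound exceeds half the number of edges by $\Omega(n^2/((k+1)\log^4 n))$, whereas the SDP bound exceeds it by $\Theta(n^{3/2})$. This holds for every vertex order that stays fixed during the run, and for every choice of feasible iterates of trace at most $n^2$, optimal or not. Over this class of sequences, the resulting tradeoff is tight up to the logarithmic factor. With a loss of a factor $w$, the lower bound extends to block factor-width-two cones with blocks of size $w$.

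We then solve the scheme exactly on a family of instances with $\pm1$ weights. The SOCP iterates are unique and positive definite, and need $\Theta(n\log(1/\epsilon))$ steps to reach relative accuracy $\epsilon\le 1/16$. Finally, we give a perfect graph on which the LP sequence for the stable set problem needs a linear number of steps, for one vertex order and with ties broken by sparsity.

## 1. Introduction

Semidefinite relaxations give strong bounds on many discrete problems, but they are expensive to solve. Ahmadi and Majumdar [3] proposed replacing the positive semidefinite cone by the cone of diagonally dominant or scaled diagonally dominant matrices. This turns an SDP into an LP or an SOCP, at some cost in the quality of the bound.

Ahmadi and Hall [2] introduced a way to recover this loss. One factors the current solution as $U^TU$, optimizes over the matrices $U^TQU$ with $Q$ in the cheaper cone, and repeats. They prove that a positive definite, suboptimal iterate is always strictly improved. In their experiments, five iterations suffice to determine the stability number of random graphs on 20 vertices, while convergence on the partition problem is much slower.

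All problems in the sequence have the same size, so the usefulness of the scheme depends on how many are needed. Later work has enlarged the cones [9, 11], and has added centering steps that guarantee convergence with an upper bound on the number of iterations [13]. We are not aware of a published lower bound. Results on approximating semidefinite or combinatorial problems by a fixed small formulation [5, 6, 7] do not apply, since the cones here depend on the instance. Indeed, for every instance some basis makes a single LP exact.

This paper shows that Cholesky steps approach such a basis slowly, even on typical inputs. Our results are the following.

- **Random max-cut instances (Theorem 3.1).** Measure a max-cut bound by its excess over half the number of edges. On almost every graph, $\Omega(\sqrt n/\log^4n)$ changes of basis are needed to come within a constant factor of the excess of the SDP bound. We assume a fixed vertex order and iterates of trace at most $n^2$, as is automatic in [2, 9]. The iterates may otherwise be chosen with full knowledge of the graph. Thus no tie-breaking rule, step length or centering objective within these cones removes the obstruction.
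- **A linear bound for the SOCP sequence (Theorem 4.1).** On instances built from Hadamard matrices, we find every iterate in closed form. The SOCP sequence converges, but takes $\Theta(n\log(1/\epsilon))$ steps. The LP sequence stops at a singular matrix, a factor $\Theta(\sqrt n)$ above the optimum.
- **Stable sets (Section 5).** Take an isolated vertex followed by a clique. If the sparsest optimal Gram matrix is used at each step, the LP sequence needs at least about $n/2$ steps to pass the test used in the experiments of [2]. In exact arithmetic, the SOCP sequence makes no progress on any graph with an isolated vertex.

A heuristic calculation suggests the first result. Let $A$ be the adjacency matrix and let the current iterate be $xI+A$, with $x$ large. In its Cholesky basis, the matrix $(1-t)xI+A$ has a Gram matrix close to $(1-t)I+(t/x)A$. Diagonal dominance then forces $t\lesssim x/n$. So $1/x$ grows by about $1/n$ per step, and $x\approx n/k$ after $k$ steps.

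This calculation is not a proof. The actual iterates can have very uneven diagonals, can be nearly singular, and depend on the whole graph. Our argument instead uses an exact triangular structure in the Gram matrix, together with the fact that a step has only $O(n)$ parameters while the graph has $\Theta(n^2)$ random bits.

### 1.1. Organization of this paper

Section 2 fixes notation and describes the sequences under study. Section 3 proves the bound for random graphs and shows that it is nearly tight. Section 4 treats the Hadamard instances. Section 5 turns to the stable set problem and closes with two open problems.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^T$. The leading $j\times j$ block of a matrix $M$ is $M_{[j]}$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural unless a base is shown. We abbreviate positive semidefinite to psd.

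A symmetric matrix $Q$ is *diagonally dominant* (dd) if $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for all $i$. It is *scaled diagonally dominant* (sdd) if it becomes dd after congruence by a positive diagonal matrix. Equivalently, it is a sum of psd matrices, each supported on a $2\times2$ principal submatrix [3]. We denote these cones by $DD$ and $SDD$.

More generally, let $\pi$ be a partition of $[n]$ into intervals. The *block factor-width-two* cone $SDD^\pi$ consists of the sums of psd matrices, each supported on the union of at most two intervals; see [9]. We have $DD\subseteq SDD\subseteq SDD^\pi$, and $SDD^\pi=SDD$ when the intervals are singletons. For any of these cones $\mathcal K$, put
$$\mathcal K(U)=\{U^TQU: Q\in\mathcal K\}.$$

### 2.1. Basis pursuit for binary quadratic problems

Let $A$ be symmetric with zero diagonal, and consider
$$\min\ \operatorname{tr}D\quad\text{s.t.}\quad D+A\succeq0,\quad D\text{ diagonal}.\tag{2.1}$$
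A feasible $D$ proves that $-x^TAx\le\operatorname{tr}D$ on $\{\pm1\}^n$. When $A$ is the adjacency matrix of a graph $G$ with edge set $E$, this reads
$$\operatorname{maxcut}(G)\le \tfrac12|E|+\tfrac14\operatorname{tr}D .$$
Problem (2.1) is the dual of the Goemans–Williamson relaxation.

The outer approximation scheme of [2, Section 3.4] replaces the semidefinite constraint by $D+A\in\mathcal K(U_k)$. It starts from $U_0=I$. If $D_k$ is an optimal solution at step $k$, then $U_{k+1}$ is an upper triangular matrix with $U_{k+1}^TU_{k+1}=D_k+A$. Taking $\mathcal K=DD$ gives the *LP sequence*, and $\mathcal K=SDD$ gives the *SOCP sequence*. The method of Liao and Zheng [9] takes $\mathcal K=SDD^\pi$.

Our main bound applies to a larger class of sequences.

**Definition 2.1.** Fix an order of the indices. Diagonal matrices $D_0,D_1,\dots$ form a *$w$-admissible sequence* if, for every $k$,
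$$\operatorname{tr}D_k\le n^2\qquad\text{and}\qquad D_k+A\in SDD^{\pi_k}(U_k),$$
where

- $\pi_k$ is a partition into intervals of length at most $w$;
- $U_0=I$;
- $U_{k+1}$ is upper triangular, and $D_k+A=U_{k+1}^TP_kU_{k+1}$ for some diagonal $P_k\succeq 0$.

This covers Cholesky and $LDL^T$ factors, including all choices of factor for a singular iterate. No optimality is required.

For a graph, the LP and SOCP sequences are $1$-admissible, and the sequence of [9] with blocks of size at most $w$ is $w$-admissible. Indeed, the degree matrix is feasible at step $0$, and the values never increase.

### 2.2. Two probabilistic facts

Let $A$ be the adjacency matrix of the random graph $G(n,1/2)$. We write *whp* for "with probability tending to one". The matrix $W=2A-J+I$ has independent signs above its zero diagonal. By the theorem of Füredi and Komlós [8], whp
$$\|W\|\le3\sqrt n.\tag{2.2}$$

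On this event, for large $n$,
$$\tfrac18n^{3/2}\le\text{optimal value of (2.1)}\le2n^{3/2}.\tag{2.3}$$
For the upper bound, take $D=2\sqrt n\,I$. For the lower bound, pair $D+A$ with the psd matrix $I-W/(3\sqrt n)$. This gives $\operatorname{tr}D\ge2|E|/(3\sqrt n)$, and (2.2) implies $|E|\ge n^2/5$.

We also use a small ball estimate of Rudelson and Vershynin [14, Corollary 2.4]. There is an absolute constant $c_0>0$ such that, for a fixed nonzero matrix $M$, a fixed vector $y$, and a vector $\xi$ of independent uniform signs,
$$\Pr\big[\,|M\xi-y|<\tfrac12\|M\|_F\,\big]\le2\exp\big(-c_0\|M\|_F^2/\|M\|^2\big).\tag{2.4}$$

## 3. The maximum cut problem on random graphs

**Theorem 3.1.** *There is an absolute constant $c>0$ such that $G(n,1/2)$ whp has the following property. For every order of the vertices, every $w\ge1$, every $w$-admissible sequence and every $k\ge0$,*
$$\operatorname{tr}D_k\ \ge\ c\left(\frac{n^2}{w(k+1)\log^4n}+n^{3/2}\right).$$

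By (2.3), such a sequence needs $k+1=\Omega(\sqrt n/(w\log^4n))$ to come within any fixed factor of the optimal value of (2.1).

The proof compares two estimates on the Gram matrix of a single step. If many diagonal entries decrease, this matrix has many large entries (Lemma 3.3). If the new diagonal entries are small, the cone does not allow many large entries (Lemma 3.4). Throughout the section, $n$ is sufficiently large and (2.2) is assumed.

### 3.1. Reduction to a leading block

An iterate may be singular. We first show that a leading block of linear size never is.

**Lemma 3.2.** *There is a constant $\gamma\in(0,1/2)$ such that whp the following holds with $N=\lfloor\gamma n\rfloor$. If $D$ is diagonal, $D+A\succeq0$ and $\operatorname{tr}D\le n^2$, then every $N\times N$ principal submatrix of $D+A$ is $\succeq n^{-2}I$.*

*Proof.* Fix a set $L$ of $N$ vertices and a unit vector $x\in\mathbb R^L$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$ in $\mathbb R^{L^c}$. Then
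$$\Pi A_{L^c,L}\,x=\tfrac12\Pi W_{L^c,L}\,x.$$
As a linear function of the independent signs in $W_{L^c,L}$, the vector $\Pi W_{L^c,L}\,x$ is given by a matrix of operator norm $1$ and squared Frobenius norm $n-N-1\ge4n/9$. By (2.4), its length is at least $\sqrt n/3$, except with probability $2e^{-4c_0n/9}$.

Take a union bound over all $L$ and over a $\frac1{12}$-net of the unit sphere of $\mathbb R^L$ with at most $25^N$ points. For small $\gamma$, we have $\binom nN25^Ne^{-4c_0n/9}\to0$. By (2.2), it follows that for all $L$ and all unit vectors $x\in\mathbb R^L$,
$$|A_{L^c,L}\,x|\ge\tfrac12\big(\tfrac13-\tfrac14\big)\sqrt n\ge1.$$

Now let $Z=D+A$. Since $0\preceq Z\preceq n^2I$, a unit vector $x$ supported on $L$ satisfies
$$x^TZx\ge n^{-2}|Zx|^2\ge n^{-2}|A_{L^c,L}\,x|^2\ge n^{-2}.\qquad\square$$

Consider one step of an admissible sequence, from $D$ to $D'$. Because $U$ is upper triangular,
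$$(U^TQU)_{[N]}=U_{[N]}^TQ_{[N]}U_{[N]}.$$
We may therefore restrict all matrices, and the partition $\pi$, to $[N]$. We do so through Proposition 3.5. Write $Z=D+A$ and $Z'=D'+A$, and let $d_i,d_i'\in[0,n^2]$ be the diagonal entries.

By Lemma 3.2, the restricted factor $U$ is invertible. The cone $SDD^\pi$ is invariant under congruence by invertible block diagonal matrices. Multiplying $U$ on the left by the inverse of its block diagonal part gives
$$Z=V^TPV,\qquad Z'=V^TQV,\qquad Q\in SDD^\pi.\tag{3.1}$$
Here $V$ is upper triangular with identity diagonal blocks, and $P$ is block diagonal.

If $x$ is supported on one interval, then $V^{-1}x$ agrees with $x$ there. Hence $P\succeq n^{-2}I$. Since $Z_{jj}\le n^2$, we obtain
$$|Ve_j|^2\le n^4.\tag{3.2}$$

Let $h(j)$ be the number of indices before the interval containing $j$, and let $a_j=(A_{1j},\dots,A_{h(j),j})^T$. The $j$-th column of $V^{-1}$ is $Z$-orthogonal to $e_1,\dots,e_{h(j)}$. It therefore equals
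$$u_j=e_j-Z_{[h(j)]}^{-1}a_j,\tag{3.3}$$
where short vectors are padded with zeros. Put $\Delta=D-D'$. For $i\le h(j)$, we get
$$Q_{ij}=u_i^TZ'u_j=-u_i^T\Delta u_j=u_i^T\Delta\, Z_{[h(j)]}^{-1}\,a_j.\tag{3.4}$$

We say that a set $\mathcal I\subseteq[N]$ *precedes* $\mathcal J\subseteq[N]$ if $i\le h(j)$ for all $i\in\mathcal I$ and $j\in\mathcal J$.

### 3.2. Progress creates many large entries

**Lemma 3.3.** *Whp the following holds for every vertex order and every partition of $[N]$ into intervals. Let $D,D'$ be diagonal with entries in $[0,n^2]$, and suppose that $D+A_{[N]}\succeq n^{-2}I$. Let $\tau\in[1/n,1]$. Suppose that $\mathcal I$ precedes $\mathcal J$, that $|\mathcal I|=|\mathcal J|=s\ge\sqrt n\log^2n$, and that*
$$d_i\ge\sqrt n,\qquad d_i'\le(1-\tau)d_i\qquad(i\in\mathcal I).$$
*Then the numbers (3.4) satisfy $|Q_{ij}|\ge\tau/\log n$ for at least $s^2/\log^2n$ pairs $(i,j)\in\mathcal I\times\mathcal J$.*

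*Proof.* **Rounding.** Round the entries of $D$ and $D'$ up to multiples of $n^{-13}$. This preserves $Z\succeq n^{-2}I$, and the entries stay in $[0,n^2]$. Both before and after rounding, $|u_j|\le n^3$ and $\|\Delta\|\le n^2$.

By (3.3), each $u_j$ moves by at most $n^5\cdot n^{-13}$. So each number $u_i^T\Delta u_j$ moves by at most $3n^{10}\cdot n^{-13}\le\tau/\log n$. After rounding,
$$\sigma:=\min_{i\in\mathcal I}(1-d_i'/d_i)\ge\tau/2\ge1/(2n).$$
It thus suffices to treat $D,D'$ on this grid, and to find $s^2/\log^2n$ pairs with $|Q_{ij}|\ge4\sigma/\log n$. Call such pairs *large*.

There are $\exp(O(n\log n))$ choices of the order, the partition, the sets $\mathcal I,\mathcal J$, and the grid matrices $D,D'$. Fix one choice, independently of the graph, and expose the vertices in order.

**One column.** Put $\delta=2/\log^2n$. Say that $j\in\mathcal J$ *fails* if $Z_{[h(j)]}\succeq n^{-2}I$ and fewer than $\delta s$ pairs $(i,j)$ with $i\in\mathcal I$ are large.

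Condition on the graph induced on $[j-1]$, and assume $Z_{[h(j)]}\succeq n^{-2}I$. The vector $a_j$ is still uniform on $\{0,1\}^{h(j)}$. By (3.4),
$$Q_{ij}=m_i^Ta_j,\qquad m_i=Z_{[h(j)]}^{-1}\Delta u_i,$$
where the vectors $m_i$ are now fixed and satisfy $|m_i|\le n^7$.

These vectors are quantitatively independent. For $i\in\mathcal I$, let $z_i=Z_{[h(j)]}e_i$. Since $u_l$ is supported on $[l]$ and has $l$-th entry $1$,
$$m_l^Tz_i=0\quad(l<i),\qquad m_i^Tz_i=d_i-d_i'.$$
Also $|z_i|\le d_i+\sqrt n\le2d_i$. Hence $m_i$ is at distance at least $\sigma/2$ from the span of the earlier vectors $m_l$.

Fix $\mathcal I'\subseteq\mathcal I$ of size $s'\ge(1-\delta)s$, and let $M$ have rows $(2/\sigma)m_i^T$ for $i\in\mathcal I'$. By Gram–Schmidt, the product of the $s'$ singular values of $M$ is at least $1$. Each of them is at most $4n^{8.5}\le n^9/2$. If exactly $\rho$ of them are at least $1/2$, then $1\le n^{9\rho}2^{-s'}$. As $s'\ge s/2$, this gives
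$$\rho\ge\frac{s}{26\log n}.$$

Let $\Pi$ project onto the corresponding $\rho$ right singular vectors. If no pair $(i,j)$ with $i\in\mathcal I'$ is large, then
$$|\Pi a_j|\le2|Ma_j|\le\frac{16\sqrt s}{\log n}<\frac{\sqrt\rho}4.$$
Write $a_j=(\mathbf 1+\xi)/2$. By (2.4), this event has probability at most $2e^{-c_0\rho}$.

There are at most $(e/\delta)^{\delta s}=\exp(o(s/\log n))$ choices of $\mathcal I'$. So the conditional probability that $j$ fails is at most $\exp(-c_1s/\log n)$, for an absolute constant $c_1>0$.

**All columns.** Whether $j$ fails is determined by the graph on $[j]$. The probability that at least half of $\mathcal J$ fails is therefore at most
$$2^s\exp\big(-c_1s^2/(2\log n)\big)=\exp(-\Omega(n\log^3n)).$$
This survives the union bound over the $\exp(O(n\log n))$ choices. When $Z\succeq n^{-2}I$, the columns that do not fail supply at least $(s/2)\delta s=s^2/\log^2n$ large pairs. $\square$

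### 3.3. The cone allows few large entries

The next lemma is deterministic. We have no useful bound on the diagonal of $Q$, because $V$ may be badly conditioned. After discarding a few entries in each row, however, the diagonal of $Z'$ can take its place. We count the discarded entries by determinant doubling, a device familiar from online learning (see, e.g., [1]).

**Lemma 3.4.** *Assume (3.1), (3.2) and $\operatorname{tr}Z'\le n^2$, with intervals of length at most $w$. Let $\mathcal I$ precede $\mathcal J$, with $|\mathcal I|=|\mathcal J|=s\ge1$. Suppose that $Z'_{ll}\le B$ on $\mathcal I\cup\mathcal J$, where $B\ge1$. Then one can discard at most $9w^2s\log n$ pairs from $\mathcal I\times\mathcal J$ so that the remaining pairs satisfy*
$$\sum|Q_{ij}|\le2wBs.$$

*Proof.* Index the intervals by $p,q$. Write $Q=\sum_{p<q}F_{pq}F_{pq}^T$, where $F_{pq}$ has a block of rows $X_{pq}$ in interval $p$, a block of rows $Y_{pq}$ in interval $q$, and zeros elsewhere. The $(p,q)$ block of $Q$ is then $X_{pq}Y_{pq}^T$. Put
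$$R_{pq}=\sum_{q'>q}X_{pq'}X_{pq'}^T.$$

The matrix $Z'$ is the sum of the psd matrices $(V^TF_{pq})(V^TF_{pq})^T$. Keeping only some of them, and using the block triangular form of $V$, we find
$$Z'_{pp}\succeq\sum_{q>p}X_{pq}X_{pq}^T,\tag{3.5}$$
$$Z'_{qq}\succeq\sum_{p<q}\Big[(V_{pq}^TX_{pq}+Y_{pq})(V_{pq}^TX_{pq}+Y_{pq})^T+V_{pq}^TR_{pq}V_{pq}\Big].\tag{3.6}$$
The last term in (3.6) comes from the summands indexed by $(p,q')$ with $q'>q$.

Call $(p,q)$ *good* if $X_{pq}X_{pq}^T\preceq R_{pq}+n^{-4}I$. If $(p,q)$ is not good, then adding $X_{pq}X_{pq}^T$ to $R_{pq}+n^{-4}I$ more than doubles the determinant. Fix $p$ and add these matrices in decreasing order of $q$. By (3.5), the determinant grows in total by a factor of at most $(1+n^6)^w$. So at most $w\log_2(1+n^6)\le9w\log n$ values of $q$ are not good.

Discard the pairs $(i,j)$ lying in blocks that are not good. There are at most $9w^2\log n$ of them for each $i$.

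For $i$ in interval $p$, let $x_{iq}$ be row $i$ of $X_{pq}$. For $j$ in interval $q$, let $y_{jp}$ be row $j$ of $Y_{pq}$. By (3.5),
$$\sum_q|x_{iq}|^2\le B\qquad(i\in\mathcal I).$$
Next write $Y_{pq}=(V_{pq}^TX_{pq}+Y_{pq})-V_{pq}^TX_{pq}$. Goodness, (3.6) and (3.2) give
$$\sum_{p:\,(p,q)\text{ good}}|y_{jp}|^2\le2Z'_{jj}+2n^{-4}|Ve_j|^2\le4B\qquad(j\in\mathcal J).$$

We have $|Q_{ij}|\le|x_{iq}||y_{jp}|$, and each of these vectors occurs for at most $w$ pairs $(i,j)$. By Cauchy–Schwarz, the sum over the remaining pairs is at most $\sqrt{wBs}\,\sqrt{4wBs}$. $\square$

### 3.4. Counting the small diagonal entries

For $b>0$, define
$$\varphi(x)=\min\{1,\max\{0,2-x/b\}\},\qquad\Psi(D)=\sum_{i\le N}\varphi(d_i).$$
Entries at most $b$ contribute $1$ to $\Psi$, and entries at least $2b$ contribute $0$.

**Proposition 3.5.** *On the events of Lemmas 3.2 and 3.3, every step of a $w$-admissible sequence satisfies*
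$$\Psi(D')-\Psi(D)\le75\,wb\log^4n\qquad\text{for all }b\ge\max\{\sqrt n,w\}.$$

*Proof.* Let $S=\{i\le N:\varphi(d_i')>\varphi(d_i)\}$. For $i\in S$, we have $d_i>b$ and $d_i'<2b$. Put $t_i=1-d_i'/d_i\in(0,1]$. Checking the cases $d_i\le2b$ and $d_i>2b$ separately shows that
$$\varphi(d_i')-\varphi(d_i)\le2t_i.$$

Fix $\tau\in[1/n,1]$, and let $S_\tau=\{i\in S:t_i\ge\tau\}$. Put $s=\max\{0,\lfloor(|S_\tau|-w)/2\rfloor\}$. Let $\mathcal I$ and $\mathcal J$ be the first $s$ and the last $s$ elements of $S_\tau$. If $s\geq 1$, at least $w$ indices separate these sets, so $\mathcal I$ precedes $\mathcal J$.

Suppose first that $s\ge\max\{\sqrt n\log^2n,\ 18w^2\log^3n\}$. Lemma 3.3 gives $s^2/\log^2n$ entries of magnitude at least $\tau/\log n$. Lemma 3.4, with $B=2b$, discards at most half as many. Therefore
$$\frac{\tau}{\log n}\cdot\frac{s^2}{2\log^2n}\le4wbs,$$
that is, $\tau s\le8wb\log^3n$.

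If $s$ is smaller, then $\tau s\le18wb\log^3n$ by the assumption on $b$. Since $|S_\tau|\le2s+w+1$, in both cases
$$|S_\tau|\le37\,wb\log^3n\,/\,\tau.$$
Consequently,
$$\Psi(D')-\Psi(D)\le2\sum_{i\in S}t_i=2\int_0^1|S_\tau|\,d\tau\le2+74\,wb\log^4n.\qquad\square$$

*Proof of Theorem 3.1.* Set
$$b=\frac{N}{150\,w(k+1)\log^4n}.$$
If $b<\sqrt n$, the claim follows from (2.3). So assume $b\ge\sqrt n$. This forces $w\le\sqrt n\le b$.

We first bound $\Psi(D_0)$. Let $S$ be the set of indices at which $D_0$ is below $2b$, and let $\mathbf 1_S$ be its indicator vector. A psd matrix $M$ supported on at most $2w$ indices satisfies $\mathbf 1_S^TM\mathbf 1_S\le2w\sum_{i\in S}M_{ii}$. Since $D_0+A$ is a sum of such matrices, (2.2) gives
$$\tfrac12|S|\big(|S|-1-3\sqrt n\big)\le\mathbf 1_S^T(D_0+A)\mathbf 1_S\le4wb|S|.$$
Hence $\Psi(D_0)\le|S|\le12wb$.

By Proposition 3.5,
$$\Psi(D_k)\le75(k+1)wb\log^4n=N/2.$$
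So at least $N/2$ diagonal entries of $D_k$ exceed $b$. All entries are nonnegative, and thus
$$\operatorname{tr}D_k\ge\frac{Nb}2=\frac{N^2}{300\,w(k+1)\log^4n}.$$
Averaging this with (2.3) completes the proof. $\square$

### 3.5. A matching upper bound

For $w=1$, Theorem 3.1 is tight up to the logarithmic factor, and linear programs already attain it.

**Theorem 3.6.** *Assume (2.2). Run the LP sequence on (2.1) with the added restriction that $D$ is a multiple of the identity. The resulting sequence is $1$-admissible, and*
$$\operatorname{tr}D_k\le\max\Big\{\frac{12n^2}{k+12},\ 4n^{3/2}\Big\}.$$

*Proof.* Write $D_k=x_kI$. The first value $x_0\le n$ is the maximum degree, and the values do not increase. This gives admissibility.

Consider an iterate $Z=xI+A=U^TU$ with $4\sqrt n\le x\le n$. Write $Z=Y+J/2$, where $Y=xI+(W-I)/2$. The eigenvalues of $Y$ lie in $[x/2,3x/2]$. With $g=U^{-T}\mathbf 1$,
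$$U^{-T}AU^{-1}=\tfrac12U^{-T}(W-I)U^{-1}+\tfrac12gg^T.$$
The first term has operator norm at most $4\sqrt n/x$, so its rows have $\ell_1$ norm at most $4n/x$.

For the second term, the Sherman–Morrison formula gives
$$Z_{[i]}^{-1}\mathbf 1=\frac{Y_{[i]}^{-1}\mathbf 1}{1+\frac12\mathbf 1^TY_{[i]}^{-1}\mathbf 1}.$$
It follows that $|g|^2=\mathbf 1^TZ^{-1}\mathbf 1\le2$ and that $|Z_{[i]}^{-1}\mathbf 1|\le6/\sqrt i$.

Define $u_j$ for $j\le n$ by (3.3), with singleton intervals. Since $|a_j|\le\sqrt{j-1}$, we have $|\mathbf 1^Tu_j|\le7$. Thus
$$|g_j|=\frac{|\mathbf 1^Tu_j|}{(u_j^TZu_j)^{1/2}}\le7\sqrt{2/x}.$$
As $\|g\|_1\le\sqrt{2n}$, the rows of $\frac12gg^T$ have $\ell_1$ norm at most $7\sqrt{n/x}\le7n/x$.

Now take $t=x/(12n)$. In the basis $U$, the matrix $(1-t)xI+A$ has Gram matrix
$$(1-t)I+tU^{-T}AU^{-1}.$$
This is dd, because $1-t\ge11/12=11tn/x$. Hence $1/x_{k+1}\ge1/x_k+1/(12n)$ whenever $x_k\ge4\sqrt n$, and the bound follows. $\square$

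**Remark 3.7.** The spectral decomposition is mentioned in [2] as an alternative to the Cholesky factorization. Theorem 3.1 would be false for it. The matrix $nI+A$ is dd, and in its eigenbasis $2\sqrt n\,I+A$ is diagonal and nonnegative. So one spectral change of basis can achieve what takes $\Omega(\sqrt n/\log^4n)$ triangular ones.

## 4. Hadamard instances

Theorem 3.1 is asymptotic and does not use the optimality of the iterates. We now show that optimizing at each step can cost roughly a further factor of $\sqrt n$.

Let $H$ be a Hadamard matrix of order $m\ge2$, so that $H$ has entries $\pm1$ and $H^TH=mI$. Let $n=2m$ and
$$A=\begin{pmatrix}0&H\\H^T&0\end{pmatrix}.$$
The optimal value of (2.1) is $2m^{3/2}$. It is attained at $D=\sqrt m\,I$, and pairing with the psd matrix $I-A/\sqrt m$ gives the matching lower bound. Put
$$r_k=1-(1-1/m)^{k+1}\qquad(k\ge-1).$$

**Theorem 4.1.** *For this instance, in the given order, the following hold.*

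*(a) Every SOCP in the sequence has a unique optimal solution $D_k$, the matrix $D_k+A$ is positive definite, and*
$$\frac{\operatorname{tr}D_k}{2m^{3/2}}=m\sqrt{r_k}-(m-1)\sqrt{r_{k-1}}.\tag{4.1}$$
*This ratio is at least $\frac12\sqrt{m/(k+1)}$. For $0<\epsilon\le1/16$, the number of SOCPs needed to bring it to $1+\epsilon$ is $\Theta(n\log(1/\epsilon))$.*

*(b) The LP sequence has $\operatorname{tr}D_k=m^2+m$ for all $k\ge1$.*

*Proof.* For $\theta\ge0$, let
$$V_\theta=\begin{pmatrix}I&\theta H\\0&I\end{pmatrix}.$$
Let $x_1,\dots,x_m$ be the first $m$ diagonal entries of a feasible $D$. They are positive, since $D+A\succeq0$. Let $D^{(2)}$ be the lower diagonal block of $D$. Put $t_i=1-\theta x_i$ and $T=\operatorname{diag}(t_i)$. Then $D+A=V_\theta^TQV_\theta$, where
$$Q=\begin{pmatrix}\operatorname{diag}(x_i)&TH\\H^TT&Q^{(2)}\end{pmatrix},\qquad Q^{(2)}=D^{(2)}-\theta H^T(I+T)H.$$
In particular,
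$$\operatorname{tr}D=\sum_i\big(x_i+m\theta(1+t_i)\big)+\operatorname{tr}Q^{(2)}.\tag{4.2}$$

(a) We show by induction that the cone at step $k$ is $SDD(V_\theta)$ with $m\theta^2=r_{k-1}$. For $k=0$ this holds with $\theta=0$.

Suppose that $Q$ is sdd, and decompose it into psd $2\times2$ blocks. Let $\alpha_{ij},\beta_{ij}$ be the diagonal entries of the block on the indices $i$ and $m+j$. Then
$$\alpha_{ij}\beta_{ij}\ge t_i^2,\qquad\sum_j\alpha_{ij}\le x_i,\qquad\sum_i\beta_{ij}\le Q^{(2)}_{jj}.$$
Cauchy–Schwarz gives $\sum_j\beta_{ij}\ge m^2t_i^2/x_i$. By (4.2), $\operatorname{tr}D\ge\sum_if(x_i)$, where
$$f(x)=\big(1+(m^2-m)\theta^2\big)x+\frac{m^2}x-2(m^2-m)\theta.$$
The coefficient of $x$ equals $1+(m-1)r_{k-1}=mr_k$. So $f$ has the unique minimizer $x=\sqrt{m/r_k}$, at which $t=1-\theta x=1-\sqrt{r_{k-1}/r_k}$ is positive.

Equality throughout forces
$$x_i=x,\qquad\alpha_{ij}=x/m,\qquad\beta_{ij}=mt^2/x,\qquad Q^{(2)}_{jj}=m^2t^2/x.$$
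These conditions determine $D$. Conversely, when $T=tI$ the matrix $Q^{(2)}$ is diagonal, so this $D$ is feasible. It is therefore the unique optimum. Its trace is $mf(x)$, which gives (4.1).

The Schur complement of the upper left block is $(m^2-m)(t^2/x)I\succ0$, both in $Q$ and in $D+A$. Thus $D_k+A$ is positive definite, and its Cholesky factor is a positive row scaling of $V_{1/x}$. Row scaling does not change the cone, and $m/x^2=r_k$. This completes the induction.

It remains to estimate the ratio (4.1), which we call $\rho_k$. Let $F(r)=(r^{1/2}+r^{-1/2})/2$. Since $D^{(2)}\succeq(m/x)I$, we have $\rho_k\ge F(r_k)$. For $k\ge1$, the identity $m(r_k-r_{k-1})=1-r_{k-1}$ gives
$$\rho_k=\sqrt{r_{k-1}}+\frac{1-r_{k-1}}{\sqrt{r_k}+\sqrt{r_{k-1}}}\le F(r_{k-1}).$$
The bound $\rho_k\ge\frac12\sqrt{m/(k+1)}$ follows from $r_k\le(k+1)/m$.

Finally, $F(r)-1\ge(1-r)^2/8$ on $(0,1]$, and $F(r)-1\le(1-r)^2$ on $[1/4,1]$. Hence $\rho_k\le1+\epsilon$ requires
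$$k+1\ge\frac{m-1}2\log\frac1{8\epsilon},$$
and it holds once $k\ge\frac m2\log\frac1\epsilon$.

(b) The first LP has the unique solution $D_0=mI$. The Cholesky factor of $D_0+A$ is $\operatorname{diag}(\sqrt m\,I,\sqrt{m-1}\,I)\,V_{1/m}$. In this basis, diagonal dominance of the last $m$ rows requires
$$\operatorname{tr}Q^{(2)}\ge\sqrt{m(m-1)}\sum_i|t_i|.$$
By (4.2) with $\theta=1/m$,
$$\operatorname{tr}D\ge m^2+m-(m-1)\sum_it_i+\sqrt{m(m-1)}\sum_i|t_i|.$$
So the unique optimum has $T=0$ and $Q^{(2)}=0$, that is, $D_1=\operatorname{diag}(mI,I)$.

The kernel of $D_1+A$ is $\{(-Hy/m,\,y):y\in\mathbb R^m\}$. Every matrix in the next cone annihilates this kernel, and so does the diagonal matrix $D_2-D_1$. No coordinate vanishes identically on the kernel, so $D_2=D_1$. The same argument applies at every later step. $\square$

**Remark 4.2.** The linear factor in (a) comes from the greedy choice of iterates. Restrict $D$ to multiples of $I$, and let $\lambda>0$ be the least eigenvalue of the current iterate $U^TU$. The matrix $I-(\lambda/\sqrt n)U^{-T}U^{-1}$ is dd. So each restricted LP multiplies $\lambda$ by at most $1-1/\sqrt n$, and accuracy $\epsilon$ is reached in $O(\sqrt n\log(n/\epsilon))$ steps.

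Part (b) is consistent with the strict improvement theorem of [2], which assumes a positive definite iterate. Stopping at a nonoptimal boundary point is also a known failure of affine scaling for SDP [12].

## 5. The maximum stable set problem

The Lovász number $\vartheta(G)$ [10] is the least value of $1+s$ for which there is a psd matrix $Z$ with
$$Z_{ii}=s\ \text{ for all }i,\qquad Z_{ij}=-1\ \text{ for distinct nonadjacent }i,j.\tag{5.1}$$
The sequences of [2, Section 4] impose $Z\in DD(U_k)$ or $Z\in SDD(U_k)$, and take $U_{k+1}$ to be a Cholesky factor of the optimal $Z$. A bound is counted there as a success when it is below $\alpha(G)+1$, where $\alpha(G)$ is the stability number.

The entries of $Z$ on edges are free, so the union bound of Section 3 is not available. We prove two more limited statements. The LPs here have many optimal solutions, and the first statement concerns one rule for choosing among them.

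**Proposition 5.1.** *Let $G$ consist of an isolated vertex, placed first, and a clique on $m\ge8$ vertices, so that $\alpha(G)=\vartheta(G)=2$. In each LP, choose the optimal solution whose dd matrix $Q$ has the fewest nonzero entries. As long as $k+1\le m/2$, this choice is unique, the iterate is positive definite, and the $k$-th bound is at least $1+m/(k+1)\ge3$.*

*Proof.* Divide $Z$ by $s$ and put $\rho=1/s$, so that each LP maximizes $\rho$. We claim that the $k$-th iterate has the form
$$\begin{pmatrix}1&-\rho\mathbf 1^T\\-\rho\mathbf 1&\rho^2J+\Sigma\end{pmatrix},\qquad\Sigma=a(I-\beta J),$$
with
$$\rho\le\frac{k+1}m,\qquad0<a\le1,\qquad0\le\beta\le\frac{6(k+1)}{5m^2}.$$
In the stated range, these bounds give $\rho\le1/2$ and $m\beta\le3/5$. So the claim implies both positive definiteness and the bound on the value.

At step $0$, the first row forces $\rho\le1/m$. The sparsest optimum has $\rho=1/m$ and $\Sigma=I-J/m^2$, as claimed.

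For the inductive step, the Cholesky factor of the current iterate is
$$U=\begin{pmatrix}1&-\rho\mathbf 1^T\\0&V\end{pmatrix},\qquad V^TV=\Sigma.$$
Let $g=V^{-T}\mathbf 1$. Since $\sum_{l\le j}g_l^2=\mathbf 1^T\Sigma_{[j]}^{-1}\mathbf 1=j/(a(1-j\beta))$, we have
$$g_j^2=\frac1{a(1-j\beta)(1-(j-1)\beta)},\qquad\text{so}\qquad a^{-1/2}\le|g_j|\le\tfrac52a^{-1/2}.$$

A feasible matrix $U^TQU$ with parameter $\rho+\delta$ must have $(1,-\delta g^T)$ as the first row of $Q$. Diagonal dominance of this row gives
$$\delta\le1/\|g\|_1\le\sqrt a/m.$$

Take $\delta=1/\|g\|_1$. If $Q^{(2)}$ is the lower right block of $Q$, then the lower right block of $U^TQU$ is $(\rho^2+2\rho\delta)J+V^TQ^{(2)}V$. It has unit diagonal when
$$Q^{(2)}=\kappa I,\qquad\kappa=1-\frac{2\rho\delta}{1-\rho^2}\in[5/6,1].$$
Since $\delta|g_j|\le5/(2m)\le\kappa$, this $Q$ is dd, and hence optimal.

Every optimal $Q$ has the same first row, with no zero entries, and therefore a positive diagonal. As $V$ is triangular and invertible, only one diagonal $Q^{(2)}$ gives a unit diagonal. So our $Q$ is the unique sparsest optimum.

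The new Schur complement is $\kappa\Sigma-\delta^2J$. Thus $a$ becomes $\kappa a$, the parameter $\beta$ grows by $\delta^2/(\kappa a)\le6/(5m^2)$, and $\rho$ grows by at most $1/m$. $\square$

The second statement needs no assumption on ties or on the vertex order. It does rely on exact arithmetic, since the obstruction is a singular iterate.

**Proposition 5.2.** *Let $G$ have at least two vertices, one of which is isolated. Let $\lambda$ be the largest eigenvalue of the adjacency matrix $\bar A$ of its complement. Then every SOCP in the sequence has value $1+\lambda$.*

*Proof.* The complement is connected, so $\bar A$ has a positive unit eigenvector $v$ for $\lambda$. An sdd matrix remains psd when its off-diagonal entries are replaced by minus their absolute values. Hence an sdd matrix $Z$ satisfying (5.1) has
$$s\ge\sum_{i\ne j}|Z_{ij}|v_iv_j\ge\lambda.$$
Equality forces $Z=\lambda I-\bar A$. This matrix is sdd, as congruence by $\operatorname{diag}(v)$ makes it dd. It is therefore the first iterate.

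This iterate annihilates $v$, and so does every matrix in every later cone. At an isolated vertex $i$, (5.1) gives $(Zv)_i=(s-\lambda)v_i$. Thus $s=\lambda$ at every step. $\square$

For example, take an isolated vertex and two disjoint cliques of size $m$. Then $\vartheta(G)=3$, while every SOCP bound exceeds $m$.

### 5.1. Open problems

**Open Problem 1.** Does the LP sequence for $\vartheta(G)$ need $n^{\Omega(1)}$ steps to come within a constant factor on $G(n,1/2)$? Our argument does not decide this, because an iterate has as many parameters as the graph has edges.

**Open Problem 2.** Does Theorem 3.1 remain true if the vertices may be reordered at every step, as in a pivoted Cholesky factorization? Our potential function follows one fixed leading block. It would also be interesting to know the corresponding tradeoff for the column generation scheme of [4].

## References

1. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, NIPS 2011.
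2. A. A. Ahmadi and G. Hall, *Sum of squares basis pursuit with linear and second order cone programming*, arXiv:1510.01597.
3. A. A. Ahmadi and A. Majumdar, *DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization*, arXiv:1706.02586.
4. A. A. Ahmadi, S. Dash and G. Hall, *Optimization over structured subsets of positive semidefinite matrices via column generation*, arXiv:1512.05402.
5. G. Blekherman, S. S. Dey, M. Molinaro and S. Sun, *Sparse PSD approximation of the PSD cone*, Math. Program. 191 (2022).
6. G. Braun, S. Fiorini, S. Pokutta and D. Steurer, *Approximation limits of linear programs (beyond hierarchies)*, arXiv:1204.0957.
7. S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, *Approximate constraint satisfaction requires large LP relaxations*, arXiv:1309.0563.
8. Z. Füredi and J. Komlós, *The eigenvalues of random symmetric matrices*, Combinatorica 1 (1981).
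9. F.-Y. Liao and Y. Zheng, *Iterative inner/outer approximations for scalable semidefinite programs using block factor-width-two matrices*, arXiv:2204.06759.
10. L. Lovász, *On the Shannon capacity of a graph*, IEEE Trans. Inform. Theory 25 (1979).
11. J. Miller, Y. Zheng, M. Sznaier and A. Papachristodoulou, *Decomposed structured subsets for semidefinite and sum-of-squares optimization*, arXiv:1911.12859.
12. M. Muramatsu, *Affine scaling algorithm fails for semidefinite programming*, Math. Program. 83 (1998).
13. B. Roig-Solvas and M. Sznaier, *A globally convergent LP and SOCP-based algorithm for semidefinite programming*, arXiv:2202.12374.
14. M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. 18 (2013).
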